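# Existence of optimal Bayesian network approximations in variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured variational inference replaces a target density $p$ by the density $q$ that minimizes $\mathrm{KL}(q\|p)$ among those that factorize along a given graph. A minimizer was known to exist for product measures and, under strong log-concavity, for stars. We settle the existence question for every directed acyclic graph. A minimizer exists for every target if and only if the compelled arrows of the graph, those shared by all Markov equivalent graphs, form a transitive relation. For each of the other graphs we construct a smooth bounded perturbation of the standard Gaussian that has no optimal approximation. On a polytree with five vertices, even a Gaussian target can have none. We also show that, for continuous targets with Gaussian-type tails, one auxiliary variable per vertex restores existence on every graph without changing the optimal value.

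## 1 Introduction and related work

Variational inference is a standard way to approximate a posterior distribution, and its accuracy depends on which dependencies the approximation may keep. These are usually prescribed by a graph.

In Saul and Jordan (1995), tractable substructures of a model were kept inside the approximation. In Barber and Wiegerinck (1999), both directed and undirected approximating structures were studied. In El-Hay and Friedman (2001), the method was extended to chain graphs and hidden variables. Directed graphs are especially convenient, because they can be sampled vertex by vertex. In Webb et al. (2018) and Ambrogioni et al. (2021), directed variational families are built automatically from the model. A general account is given by Wainwright and Jordan (2008), and the cost of local optimization is analysed in Bouchard-Côté and Jordan (2009).

Our subject is a more basic question. If the variables are continuous and the conditional densities are unrestricted, is there a best approximation at all?

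For product measures the answer is yes, by weak compactness. Lacker, Mukherjee and Yeung (2024) also prove uniqueness for strongly log-concave targets. The closest work to ours is Sheng, Wu, Zhu, Chewi and Pooladian (2025). They prove existence and uniqueness for the star graph and a strongly log-concave target. They point out that the compactness argument breaks down for structured families, and they leave graphs beyond the star open.

The difficulty is that conditional independence does not survive weak limits (Barbie and Gupta, 2014; Lauritzen, 2024). For example, let $X_1$ be uniform on $[0,1]$, let $J$ be independent and uniform on $\{0,\dots,n-1\}$, and put

$$X_2=(J+X_1)/n,\qquad X_3=(nX_2 \bmod 1)+\text{noise}.$$

This is a Markov chain for every $n$. In the limit, $X_2$ is independent of the dependent pair $(X_1,X_3)$. The middle variable has carried a message in its late digits. The same device underlies the hardness of conditional independence testing (Shah and Peters, 2020).

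We determine exactly when such messages can destroy the minimizer. It exists for all targets if and only if the compelled arrows of the graph are transitive (Theorem 12). This holds for all junction trees and all transitive graphs, with no assumption on the target density. It fails for raster-ordered grids and for coupled time series. Log-concavity does not repair the failure in general (Theorem 13).

The proofs borrow several ideas. Exchangeable arrays are used as limit objects, as in the theory of graph and hypergraph limits (Diaconis and Janson, 2008; Austin, 2008). Auxiliary variables are a known way to enlarge variational families (Agakov and Barber, 2004). Our counterexamples use lacunary frequencies, as in Riesz products, and the splitting variable of Wyner's common information (Wyner, 1975).

There are five sections. The second collects definitions and the results we cite. The third represents the optimal value by auxiliary variables. The fourth decides when these variables can be removed and proves the main theorem. The fifth states what remains open.

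## 2 Preliminaries

The three subsections below treat graphs, the probabilistic tools, and the optimization problem.

### 2.1 Graph structures

Let $D$ be a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$. We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the parents and children of $v$, and $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. We fix a topological order, to which the words *earlier* and *later* refer.

**Definition 1.** An *immorality* is a pair of arrows $w\to b\leftarrow w'$ with $w,w'$ distinct and non-adjacent. Two DAGs are *Markov equivalent* if they have the same adjacencies and the same immoralities.

**Definition 2.** An arrow $a\to b$ of $D$ is *compelled*, written $a\Rightarrow b$, if it belongs to every DAG equivalent to $D$. The *essential graph* is obtained by replacing all other arrows by undirected lines. The connected components formed by the lines are the *chain components*.

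In particular, both arrows of an immorality are compelled.

**Theorem 1** (Andersson, Madigan and Perlman, 1997, Theorem 4.1). *The essential graph has no partially directed cycle, that is, no cycle that contains an arrow and traverses all its arrows forwards. It has no induced subgraph $a\Rightarrow b-c$. For each arrow $a\Rightarrow b$, it contains at least one of the following configurations:*

- *(a) $w\Rightarrow a$, with $w$ and $b$ non-adjacent;*
- *(b) $w\Rightarrow b$, with $w\ne a$ not adjacent to $a$;*
- *(c) $a\Rightarrow w\Rightarrow b$;*
- *(d) $a-w_1\Rightarrow b$ and $a-w_2\Rightarrow b$, with $w_1,w_2$ distinct and non-adjacent.*

**Definition 3.** $D$ is *essentially transitive* if $a\Rightarrow b$ and $b\Rightarrow c$ imply $a\Rightarrow c$.

### 2.2 Relative entropy and exchangeable arrays

For densities $q$ and $p$,

$$\mathrm{KL}(q\|p)=\int\psi(q,p),\qquad \psi(s,t)=s\log(s/t)-s+t,$$

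where $\psi(0,t)=t$, and $\psi(s,0)=\infty$ for $s>0$. The function $\psi$ is nonnegative and lower semicontinuous on $[0,\infty)^2$. We use the chain rule for relative entropy, its weak lower semicontinuity, and the standard inequalities

$$\mathbb E_q f\le \mathrm{KL}(q\|p)+\log\mathbb E_p e^f,\qquad q(A)\le\frac{\mathrm{KL}(q\|p)+\log2}{\log(1/p(A))}.\tag{1}$$

Mutual information is denoted by $I(\cdot\,;\cdot)$.

**Definition 4.** A random array $(Z_i)_{i\in\mathbb N^V}$ is *separately exchangeable* if its law is unchanged when each of the $d$ indices is permuted by its own permutation of $\mathbb N$.

**Theorem 2** (Aldous and Hoover; see Kallenberg, 2005, Corollary 7.23). *A separately exchangeable array with values in a Polish space has the same law as*

$$\Big(F\big((\xi_{T,i_T})_{T\subseteq V}\big)\Big)_{i\in\mathbb N^V}$$

*for some measurable $F$, where the variables $\xi_{T,j}$, for $T\subseteq V$ and $j\in\mathbb N^T$, are independent and uniform on $[0,1]$.*

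### 2.3 Variational families

A *target* is any probability density $p$ on $\mathbb R^d$.

**Definition 5.** The family $\mathcal Q_D$ consists of the densities

$$q(x)=\prod_{v\in V}k_v(x_v\mid x_{\mathrm{pa}(v)}),$$

where each kernel $k_v\ge0$ is Borel and integrates to one in $x_v$. We put

$$\mathrm{opt}(D,p)=\inf_{q\in\mathcal Q_D}\mathrm{KL}(q\|p).$$

A change of variables in each coordinate separately preserves both $\mathcal Q_D$ and relative entropy. We may therefore replace $\mathbb R$ by $[0,1]$, or by the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. On these spaces, densities and integrals refer to the uniform probability measure.

**Definition 6.** The *augmented family* $\mathcal Q_D^+$ is defined in the same way, with a pair $(x_v,u_v)$, $u_v\in[0,1]$, at every vertex. The *augmented target* is $p^+(x,u)=p(x)$.

A finite-dimensional cube is measure isomorphic to $[0,1]$, so each $u_v$ may also range over a cube.

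**Definition 7.** A target $p=e^{-H}$ is *regular* if $H$ is continuous and $c|x|^2-C\le H(x)\le C(1+|x|^2)$ for some $c,C>0$. It is a *smoothly perturbed Gaussian* if $H(x)-|x|^2/2$ is infinitely differentiable and is bounded together with each of its derivatives.

Nondegenerate Gaussians and smoothly perturbed Gaussians are regular. For a regular target, $\mathrm{opt}(D,p)$ is finite, as one sees by taking $q$ standard Gaussian.

## 3 Auxiliary variable representation of the optimal value

In this section $D$ is arbitrary. We pass from $\mathcal Q_D$ to $\mathcal Q_D^+$ by taking a limit, and we return by storing the auxiliary variables in late digits.

### 3.1 Representation of limits using exchangeable arrays

Here the coordinates range over $[0,1]$. Let $X_v$ $(v\in V)$ and $W_T$ $(T\subseteq V)$ be independent and uniform. The variable $W_T$ will record the oscillations that depend jointly on the coordinates in $T$.

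**Theorem 3.** *Let $q_n=\prod_v k_v^n\in\mathcal Q_D$. There are finite nonnegative Borel functions $K_v$ of $x_{\mathrm{fa}(v)}$ and $(w_T)_{T\subseteq\mathrm{fa}(v)}$ such that, along a subsequence,*

$$\big(X,(k_v^n(X))_v\big)\longrightarrow\big(X,(K_v(X,W))_v\big)\quad\text{in distribution,}$$

*and*

$$\int K_v\,dx_v\prod_{T\ni v}dw_T\le1.\tag{2}$$

**Proof.** Take independent uniform variables $X_{v,l}$, for $v\in V$ and $l\in\mathbb N$. For $i\in\mathbb N^V$ put $X^i=(X_{v,i_v})_v$. The array with entries $\big(X^i,(k_v^n(X^i))_v\big)$ is separately exchangeable and takes values in the compact space $[0,1]^V\times[0,\infty]^V$. A subsequence converges in distribution to a separately exchangeable array $\big(X^i,(Y_v^i)_v\big)$, which we represent by Theorem 2.

Suppose that some component of the entry at $i$ depends only on $i_S$. This property passes to the limit. Choose $i'$ equal to $i$ on $S$ and different from $i$ everywhere else. The components at $i$ and $i'$ are conditionally independent and identically distributed given $(\xi_{T,i_T})_{T\subseteq S}$, and they are equal. Hence they are almost surely a function of these variables. Suppressing the index $i$, we obtain

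$$X_v=f_v(\xi_\emptyset,\xi_{\{v\}}),\qquad Y_v=F_v\big((\xi_T)_{T\subseteq\mathrm{fa}(v)}\big).$$

Next fix $v$ and $C>0$, and take $M$ indices that differ only in coordinate $v$. Let $A^n_M$ be the average of $\min(k_v^n(X^i),C)$ over these indices. Given the other coordinates, it has mean at most $1$ and variance at most $C^2/M$. Thus $\mathbb E(A^n_M-1)_+\le C/\sqrt M$, and the same bound holds in the limit array. Letting $M\to\infty$, the conditional law of large numbers gives $\mathbb E[\min(Y_v,C)\mid(\xi_T)_{T\not\ni v}]\le1$. Letting $C\to\infty$ gives

$$\mathbb E[Y_v\mid(\xi_T)_{T\not\ni v}]\le1\quad\text{almost surely.}\tag{3}$$

The sequence $(X_{v,l})_l$ is independent and uniform. It is also conditionally independent and identically distributed given $\xi_\emptyset$. By the law of large numbers, $X_v$ is therefore uniform given $\xi_\emptyset$. Moreover, the pairs $(X_v,\xi_{\{v\}})$ are conditionally independent given $\xi_\emptyset$.

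Choose a measurable $h_v$ such that $h_v(\xi_\emptyset,X_v,\cdot)$ maps the uniform law to the conditional law of $\xi_{\{v\}}$ given $(\xi_\emptyset,X_v)$. The substitution

$$\xi_{\{v\}}=h_v(W_\emptyset,X_v,W_{\{v\}}),\qquad \xi_T=W_T\quad(|T|\ne1)$$

reproduces the joint law of $(X,\xi)$. It turns $F_v$ into the required function $K_v$, and (3) into (2) almost everywhere. We set $K_v=0$ on the null sets where (2) fails or $K_v$ is infinite. $\square$

**Theorem 4.** *For every $D$ and every target $p$ there is $Q\in\mathcal Q_D^+$ with $\mathrm{KL}(Q\|p^+)\le\mathrm{opt}(D,p)$.*

**Proof.** We may assume that the infimum is finite. Apply Theorem 3 to a minimizing sequence and put $P=\prod_vK_v$. Then

$$(q_n(X),p(X))\to(P(X,W),p(X))$$

in distribution. We can include $p(X)$ here because the law of $X$ is fixed and $p$ is a limit in measure of continuous functions.

By the second inequality in (1), the $q_n$ are uniformly integrable, so $\mathbb EP=1$. Lower semicontinuity of $\psi$ gives

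$$\mathbb E\,\psi\big(P(X,W),p(X)\big)\le\mathrm{opt}(D,p).\tag{4}$$

Say that $v$ *owns* $T$ if $v\in T\subseteq\mathrm{fa}(v)$. A set has at most one owner, since two owners would be parents of each other. Let $u_v$ collect the variables $w_T$ owned by $v$, and let $w_0$ collect those with no owner.

A set $T\subseteq\mathrm{fa}(v)$ is owned by $v$, is owned by a parent of $v$, or has no owner. So for fixed $w_0$, the function $K_v$ depends only on $(x_z,u_z)_{z\in\mathrm{fa}(v)}$. By (2), its integral in $(x_v,u_v)$ is at most one.

It follows that $P_{w_0}=P(\cdot,w_0)$ has mass at most one. Since $\mathbb EP=1$, its mass is one for almost every $w_0$. Add to each $K_v$ its missing mass, which is a function of the parent variables. This produces normalized kernels whose product dominates $P_{w_0}$ and also has mass one. The two products agree almost everywhere, so $P_{w_0}\in\mathcal Q_D^+$.

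The left side of (4) is the average of $\mathrm{KL}(P_{w_0}\|p^+)$ over $w_0$. Some $w_0$ therefore gives the required $Q$. $\square$

### 3.2 Representation of auxiliary variables using digits

**Theorem 5.** *For every $D$ and every regular target $p$,*

$$\mathrm{opt}(D,p)=\min_{Q\in\mathcal Q_D^+}\mathrm{KL}(Q\|p^+).$$

**Proof.** By Theorem 4, it suffices to show $\mathrm{opt}(D,p)\le\mathrm{KL}(Q\|p^+)$ whenever the right side is finite. In that case (1) gives $\mathbb E_Q|x|^2<\infty$. Hence both terms of

$$\mathrm{KL}(Q\|p^+)=\int Q\log Q+\mathbb E_QH(x)$$

are finite.

Interleaving binary digits gives a measure isomorphism, up to null sets, from $[j/n,(j+1)/n)\times[0,1]$ to $[j/n,(j+1)/n)$. Combining these over $j\in\mathbb Z$, we get a measure isomorphism $\theta_n:\mathbb R\times[0,1]\to\mathbb R$ with $|\theta_n(x,u)-x|\le1/n$.

Let $\Theta_n$ apply $\theta_n$ at every vertex, and put $q_n=Q\circ\Theta_n^{-1}$. Then $q_n\in\mathcal Q_D$ and $\int q_n\log q_n=\int Q\log Q$. By dominated convergence,

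$$\mathbb E_{q_n}H=\mathbb E_QH(\Theta_n(x,u))\to\mathbb E_QH(x).$$

Thus $\mathrm{KL}(q_n\|p)\to\mathrm{KL}(Q\|p^+)$. $\square$

For regular targets, the augmented problem thus has a solution and has the same value as the original one. It remains to decide when a solution can do without its auxiliary variables.

## 4 Graphical characterization of existence

We first remove the auxiliary variables on essentially transitive graphs. Then we construct a target without a minimizer on every other graph, and finally we combine the two results.

### 4.1 Removing the auxiliary variables

**Theorem 6.** *The chain components of $D$ can be ordered so that all compelled arrows go forwards. All vertices of a component $\tau$ have the same set $\Pi_\tau$ of compelled parents. For $v\in\tau$,*

$$\mathrm{pa}(v)=\Pi_\tau\cup(\mathrm{pa}(v)\cap\tau),$$

*and $\mathrm{pa}(v)\cap\tau$ is a clique. If $D$ is essentially transitive, then for all components $\sigma,\tau$,*

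$$\sigma\cap\Pi_\tau\ne\emptyset\quad\text{implies}\quad\Pi_\sigma\subseteq\Pi_\tau.\tag{5}$$

**Proof.** There are no partially directed cycles, so the ordering exists and no compelled arrow lies inside a component. In particular no immorality lies inside a component, which gives the clique property.

If $a\Rightarrow b-b'$, then $a$ and $b'$ are adjacent by Theorem 1. Their edge must be $a\Rightarrow b'$, again because there are no partially directed cycles. Hence $\Pi_\tau$ is well defined.

Finally, take $a\in\Pi_\sigma$, $b\in\sigma\cap\Pi_\tau$ and $c\in\tau$. Then $a\Rightarrow b\Rightarrow c$, so essential transitivity gives $a\in\Pi_\tau$. $\square$

Conditioning on the auxiliary variables themselves could make the parents in an immorality dependent. We condition instead on random seeds that generate them, one seed for each chain component.

Let the coordinates range over $[0,1]$, and let $Q=\prod_vK_v\in\mathcal Q_D^+$. For each component define

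$$M_\tau(u_\tau\mid x_{\Pi_\tau},u_{\Pi_\tau})=\int\prod_{v\in\tau}K_v\,dx_\tau,\qquad C_\tau(x_\tau\mid u_\tau,x_{\Pi_\tau},u_{\Pi_\tau})=\frac{\prod_{v\in\tau}K_v}{M_\tau}.$$

We put $C_\tau=1$ where $M_\tau\in\{0,\infty\}$. Choose a measurable $g_\tau$ such that $g_\tau(x_{\Pi_\tau},u_{\Pi_\tau},\cdot)$ maps the uniform law to the law with density $M_\tau$.

**Algorithm 1** (Componentwise sampling of $Q$).

1. Draw independent uniform seeds $\omega=(\omega_\tau)_\tau$.
2. For each component $\tau$, in the order of Theorem 6:
   - set $U_\tau=g_\tau(X_{\Pi_\tau},U_{\Pi_\tau},\omega_\tau)$;
   - draw $X_\tau$ from $C_\tau(\cdot\mid U_\tau,X_{\Pi_\tau},U_{\Pi_\tau})$, using fresh randomness.

The output $(X,U)$ has density $Q$. Let $q_\omega$ be the density of $X$ when the seeds are held fixed.

**Theorem 7.** *If $D$ is essentially transitive, then $q_\omega\in\mathcal Q_D$ and*

$$\mathbb E_\omega\,\mathrm{KL}(q_\omega\|p)\le\mathrm{KL}(Q\|p^+).$$

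**Proof.** We first show by induction that $U_{\Pi_\tau}$ and $U_\tau$ are functions of $(X_{\Pi_\tau},\omega)$. Every vertex of $\Pi_\tau$ lies in an earlier component $\sigma$. By induction, $U_\sigma$ is a function of $(X_{\Pi_\sigma},\omega)$, and $\Pi_\sigma\subseteq\Pi_\tau$ by (5). This proves the claim for $U_{\Pi_\tau}$, and hence for $U_\tau$.

For fixed $\omega$, the density $q_\omega$ is therefore a product over components of conditional densities of $x_\tau$ given $x_{\Pi_\tau}$. Each of these has the form

$$\prod_{v\in\tau}f_v(x_v,x_{\mathrm{pa}(v)\cap\tau};x_{\Pi_\tau}).$$

We normalize the factors in reverse topological order, which is a perfect elimination ordering of $\tau$ by Theorem 6. The latest remaining variable $x_v$ occurs in no remaining factor except $f_v$. Write $f_v=Zk_v$ with $Z=\int f_v\,dx_v$. Where $Z\in\{0,\infty\}$, take $k_v=1$ and replace $Z$ by $0$. Since the product is integrable, this changes it only on a null set.

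The clique $\mathrm{pa}(v)\cap\tau$ is contained in the family of its latest member, so $Z$ can be absorbed into the factor of that member. If the clique is empty, any remaining factor will do, and at the final step $Z=1$. This shows that $q_\omega\in\mathcal Q_D$.

Almost surely,

$$Q(X,U)=q_\omega(X)\prod_\tau M_\tau(U_\tau\mid X_{\Pi_\tau},U_{\Pi_\tau}).$$

Divide by $p(X)$, then take logarithms and expectations. Each term is a log-likelihood ratio and so has an integrable negative part. We obtain

$$\mathrm{KL}(Q\|p^+)=\mathbb E_\omega\mathrm{KL}(q_\omega\|p)+\sum_\tau\mathbb E\,\mathrm{KL}\big(M_\tau(\cdot\mid X_{\Pi_\tau},U_{\Pi_\tau})\,\big\|\,1\big).$$

The last sum is nonnegative. $\square$

### 4.2 Targets without an optimal approximation

**Definition 8.** An *obstruction* in $D$ is a path $a\to b\to c$, with $a$ and $c$ non-adjacent, together with a set $R\subseteq\mathrm{pa}(b)\setminus\{a\}$ of one of two types:

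- *Type I:* $R=\{w\}$, where $w$ is not adjacent to $a$.
- *Type II:* $R=\{w_1,w_2\}$, where $w_1,w_2$ are non-adjacent, $w_1$ is earlier than $w_2$, and $a\to w_2$.

**Theorem 8.** *If $D$ is not essentially transitive, then it has an obstruction.*

**Proof.** Call $(a,b,c)$ *bad* if $a\Rightarrow b$, $b\to c$ in $D$, and $a,c$ are non-adjacent. A failure of transitivity gives a bad triple, because any edge between $a$ and $c$ other than $a\Rightarrow c$ would close a partially directed cycle.

Choose a bad triple with $b$ as early as possible and, subject to this, with $a$ as late as possible. Apply Theorem 1 to $a\Rightarrow b$.

In case (a), the triple $(w,a,b)$ is bad and has an earlier middle vertex. In case (c), either $w$ and $c$ are non-adjacent and $(w,b,c)$ is bad, or $w\to c$ and $(a,w,c)$ is bad. Each possibility contradicts our choice.

Case (b) gives Type I. In case (d), $w_1$ and $w_2$ cannot both be parents of $a$, since the arrows of that immorality would be compelled. Both are adjacent to $a$, so the later one is a child of $a$. This gives Type II. $\square$

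The target has two ingredients. The first is an interaction whose best product approximation has two symmetric versions. The choice between them is the message that $b$ will send to $c$.

**Theorem 9.** *There are a smooth positive density $\kappa$ on $\mathbb T^2$ and a real analytic function $G:\mathbb T\to(-1,1)$ with the following properties.*

1. *$G(t+\pi)=-G(t)$.*
2. *Put $\rho_\pm=1\pm G$. The minimizers of $\mathrm{KL}(\nu\otimes\nu'\|\kappa)$ over densities $\nu,\nu'$ are exactly $\rho_+\otimes\rho_+$ and $\rho_-\otimes\rho_-$.*
3. *If $\delta\notin\pi\mathbb Z$, then $G(t)G(t'+\delta)\ne G(t')G(t+\delta)$ for almost all $(t,t')$.*

**Proof.** Let $I_0(s)=\int_{\mathbb T}e^{s\cos\vartheta}d\vartheta$ and $\nu_s=e^{s\cos\vartheta}/I_0(s)$. We have $I_0(s)=\prod_k(1+s^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function $J_0$ (Watson, 1944, §15.41). Hence $\log I_0(s)$ is increasing and strictly concave as a function of $s^2$. We can therefore choose $\beta>0$ so that $s^2/(2\beta)-\log I_0(s)$ is minimal exactly at $s=\pm1$.

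Let $\kappa_0\propto\exp(\beta\cos\vartheta\cos\vartheta')$, and write $\mu(\nu)=\mathbb E_\nu\cos\vartheta$. Up to an additive constant,

$$\mathrm{KL}(\nu\otimes\nu'\|\kappa_0)=\Psi(\nu)+\Psi(\nu')+\tfrac\beta2\big(\mu(\nu)-\mu(\nu')\big)^2,$$

where

$$\Psi(\nu)=\mathrm{KL}(\nu\|1)-\tfrac\beta2\mu(\nu)^2=\min_s\Big[\mathrm{KL}(\nu\|\nu_s)+\frac{s^2}{2\beta}-\log I_0(s)\Big].$$

The minimizers of $\Psi$ are $\nu_1$ and $\nu_{-1}$, and their values of $\mu$ differ. So the optimal products are exactly $\nu_1\otimes\nu_1$ and $\nu_{-1}\otimes\nu_{-1}$.

The average of $\nu_1$ and $\nu_{-1}$ is $\cosh(\cos\vartheta)/I_0(1)$, which has period $\pi$. Let $t(\vartheta)$ be the analytic diffeomorphism of $\mathbb T$ with this derivative and $t(0)=0$. It satisfies $t(\vartheta+\pi)=t(\vartheta)+\pi$.

Let $\kappa$ be the density $\kappa_0$ expressed in the coordinates $(t,t')$. In this coordinate, $\nu_{\pm1}$ becomes $1\pm G$, where $G(t(\vartheta))=\tanh(\cos\vartheta)$. This proves the first two properties.

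The function $G$ has exactly two zeros, and they differ by $\pi$. So the inequality in the third property holds when $G(t)=0$ and $G(t')\ne0$. By analyticity it holds almost everywhere. $\square$

The second ingredient ties every child of $a$ to $x_a$. This will prevent an exact transmission of the message by any route through the graph.

**Theorem 10.** *For every vertex $a$ there are a prime $N>3$ and smooth positive kernels $\ell_z(x_z\mid x_a)$ on $\mathbb T$, for $z\in\mathrm{ch}(a)$, with the following properties. Put $L=\prod_{z\in\mathrm{ch}(a)}\ell_z$.*

1. *Each $\ell_z$ is unchanged by the shift $x_a\mapsto x_a+\pi/3$.*
2. *For every value of $x_{\mathrm{ch}(a)}$, the function $L$ is a probability density in $x_a$, and under it $Nx_a$ is uniform on $\mathbb T$.*
3. *Let $E\subseteq\mathrm{ch}(a)$, and let $f$ be bounded and measurable on $\mathbb T^E$. If $\int f\prod_{z\in E}\ell_z\,dx_E=0$ for almost all $x_a$, then $f=0$ almost everywhere.*

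**Proof.** Number the children by $\iota(z)\in\{1,\dots,k\}$, and take a prime $N>3^{k+1}$. For $j\in\mathbb Z$ put

$$n_{z,j}=6\,\mathrm{sgn}(j)\,3^{\iota(z)+|j|(N-1)},\qquad \ell_z=\sum_{j\in\mathbb Z}4^{-j^2}e^{\mathrm i(jx_z-n_{z,j}x_a)}.$$

The series and all its derivatives converge uniformly. It is real, it is at least $1/3$, and it integrates to one in $x_z$. The first property holds because $6$ divides $n_{z,j}$.

For $J\in\mathbb Z^{\mathrm{ch}(a)}$ let $n(J)=\sum_zn_{z,J_z}$. Different pairs $(z,|j|)$ give different exponents of $3$. By uniqueness of balanced ternary expansions, the map $J\mapsto n(J)$ is injective. By Fermat's little theorem,

$$n(J)\equiv6\sum_z\mathrm{sgn}(J_z)3^{\iota(z)}\pmod N.$$

For $J\ne0$ the sum on the right is nonzero and smaller than $N$ in absolute value, so $N\nmid n(J)$. Expanding $L$, we find that $\int Le^{\mathrm irNx_a}dx_a$ equals $1$ for $r=0$ and equals $0$ for every other integer $r$. This is the second property.

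The integral in the third property equals

$$\sum_{J\in\mathbb Z^E}4^{-|J|^2}\hat f(-J)\,e^{-\mathrm in(J)x_a}.$$

This series converges absolutely and has distinct frequencies. If it vanishes, all Fourier coefficients of $f$ vanish. $\square$

**Theorem 11.** *If $D$ has an obstruction, then there is a smoothly perturbed Gaussian $p$ for which $\mathrm{opt}(D,p)$ is not attained.*

**Proof.** We construct a smooth positive target on $\mathbb T^V$. The substitution $x_v=2\pi\Phi(y_v)$, where $\Phi$ is the standard normal distribution function, turns it into a smoothly perturbed Gaussian.

We may assume that $c$ has no children. Indeed, deleting the proper descendants of $c$ preserves the obstruction. If we give those vertices independent uniform laws in the target, the optimal value is that of the smaller graph, and the marginal of a minimizer is a minimizer there.

Let $S=V\setminus\{a,c\}$. With the objects of Theorems 9 and 10, define

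$$\alpha=Nx_a+\sum_{w\in R}x_w,\qquad p(x)=L(x)\,\kappa(\alpha,x_c).$$

For fixed $x_S$, the angle $\alpha$ is uniform under $L$. So $p$ is a probability density whose marginal on $S$ is uniform. Let $\eta$ be the minimum value in Theorem 9(2).

*Step 1: the optimal value is at most $\eta$.* Let $\varepsilon=+1$ if $u_b<1/2$, and $\varepsilon=-1$ otherwise. Put

$$Q(x,u)=L(x)\,\rho_\varepsilon(\alpha)\,\rho_\varepsilon(x_c).$$

Give $b$ the kernel $\ell_b\,\rho_\varepsilon(\alpha)$, and give $c$ the kernel $\rho_\varepsilon(x_c)$. Give every other child $z$ of $a$ the kernel $\ell_z$, and all remaining vertices the kernel $1$.

The kernel of $b$ is admissible because $\{a\}\cup R\subseteq\mathrm{pa}(b)$. It is normalized because $(\rho_++\rho_-)/2=1$. Thus $Q\in\mathcal Q_D^+$, and $\mathrm{KL}(Q\|p^+)=\eta$. Theorem 5 gives $\mathrm{opt}(D,p)\le\eta$.

*Step 2: the form of a minimizer.* Suppose that $q=\prod_vk_v\in\mathcal Q_D$ satisfies $\mathrm{KL}(q\|p)\le\eta$. Since $c$ has no children and $\mathrm{pa}(c)\subseteq S$, the conditional density of $(x_a,x_c)$ given $x_S$ is a product $\nu\otimes\nu'$. Let $\bar\nu$ be the density of $\alpha$ under $\nu$. The chain rule gives

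$$\mathrm{KL}(q\|p)=\mathrm{KL}(q_S\|1)+\mathbb E_{q_S}\Big[\mathrm{KL}(\bar\nu\otimes\nu'\|\kappa)+\mathrm{KL}\big(\nu\,\|\,L\,\bar\nu(\alpha)\big)\Big].$$

The middle term is at least $\eta$. So it equals $\eta$ almost surely, and the other two terms vanish. By Theorem 9, we have $q_S=1$ and

$$q(x)=L(x)\,\rho_{\varphi(x_S)}(\alpha)\,\rho_{\varphi(x_S)}(x_c)$$

for a function $\varphi:\mathbb T^S\to\{-1,1\}$. This function is measurable, since it is the sign of $\int G\nu'$. In particular $q$ is positive almost everywhere.

If $v\in S\setminus\mathrm{ch}(a)$, then $\mathrm{fa}(v)\subseteq S$. Since $q_S=1$, we get $k_v=1$ almost everywhere. Integrating out $x_c$ now gives

$$k_a\prod_{z\in\mathrm{ch}(a)}k_z=L\cdot\big(1+\varphi\,G(\alpha)\big).\tag{6}$$

*Step 3: integrating out children.* For Type I let $E=\mathrm{ch}(a)$. For Type II let $E$ consist of the children of $a$ that are later than $w_2$. In both cases $E\cap R=\emptyset$, so $\alpha$ does not depend on $x_E$. Put

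$$m=\int\varphi\prod_{z\in E}\ell_z\,dx_E,\qquad h=G(\alpha)\,m.$$

The function $m$ is unchanged by $x_a\mapsto x_a+\pi/3$. Integrating (6) over $x_E$, in reverse topological order, gives

$$1+h=k_a\prod_{z\in\mathrm{ch}(a)\setminus E}\frac{k_z}{\ell_z}.\tag{7}$$

Introduce new variables $x'_R$. Let $x^w$ denote $x$ with $x_w$ replaced by $x'_w$. We claim that, for almost all $(x,x'_R)$,

$$h(x)=h(x^w)\quad\text{for some }w\in R.\tag{8}$$

For Type I, the right side of (7) is $k_a$. It does not depend on $x_w$, so (8) holds.

For Type II, only the factor $k_{w_2}/\ell_{w_2}$ in (7) depends on $x_{w_2}$, and this factor does not depend on $x_{w_1}$. Write $h_0,h_1,h_2,h_{12}$ for the values of $h$ when neither, the first, the second, or both coordinates in $R$ are replaced. Then

$$(1+h_0)(1+h_{12})=(1+h_1)(1+h_2).$$

Since $N$ is odd, the shift $x_a\mapsto x_a+\pi$ changes the sign of $h$. The same identity therefore holds with minus signs. Adding and subtracting the two identities gives

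$$h_0h_{12}=h_1h_2,\qquad h_0+h_{12}=h_1+h_2.$$

Hence $h_0\in\{h_1,h_2\}$, which is (8).

*Step 4: the contradiction.* Apply (8) at $x_a$, $x_a+\pi/3$ and $x_a+2\pi/3$. Since $|R|\le2$, the same $w$ occurs twice. Let $t$ and $t'$ be the values of $\alpha$ for $x$ and $x^w$ at the first of these two shifts. Then

$$G(t)\,m(x)=G(t')\,m(x^w),\qquad G(t+\delta)\,m(x)=G(t'+\delta)\,m(x^w),$$

where $\delta\in\{N\pi/3,\,2N\pi/3\}$. Since $3\nmid N$, we have $\delta\notin\pi\mathbb Z$.

There are finitely many choices of $w$ and of the two shifts. For each fixed choice, $(t,t')$ is uniform on $\mathbb T^2$ when $(x,x'_R)$ is uniform. By Theorem 9(3), the linear system is nonsingular almost everywhere, so $m=0$ almost everywhere.

The function $\varphi$ does not depend on $x_a$. We can therefore apply Theorem 10(3) for almost every fixed $x_{S\setminus E}$, and we obtain $\varphi=0$. This contradicts $|\varphi|=1$.

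Every $q\in\mathcal Q_D$ thus has $\mathrm{KL}(q\|p)>\eta\ge\mathrm{opt}(D,p)$. $\square$

### 4.3 Equivalence of the conditions

**Theorem 12.** *For a DAG $D$ the following are equivalent.*

1. *The compelled arrows of $D$ form a transitive relation.*
2. *For every target $p$, the function $\mathrm{KL}(\cdot\|p)$ has a minimizer in $\mathcal Q_D$.*
3. *It has a minimizer in $\mathcal Q_D$ for every smoothly perturbed Gaussian $p$.*
4. *$D$ has no obstruction.*

**Proof.** Assume the first statement. Theorem 4 gives $Q\in\mathcal Q_D^+$ with $\mathrm{KL}(Q\|p^+)\le\mathrm{opt}(D,p)$. By Theorem 7, some $q_\omega\in\mathcal Q_D$ satisfies $\mathrm{KL}(q_\omega\|p)\le\mathrm{opt}(D,p)$. This proves the second statement, which contains the third. The third implies the fourth by Theorem 11, and the fourth implies the first by Theorem 8. $\square$

An obstruction has at most five vertices, so the criterion can be checked in polynomial time.

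**Example 1.** The densities that factorize along a junction tree form the family $\mathcal Q_D$ of a DAG without immoralities (Lauritzen, 1996). Every obstruction contains an immorality, so a minimizer always exists. This includes trees and Markov chains of every order. A transitive DAG has no obstruction either, because it has no path $a\to b\to c$ with non-adjacent ends.

**Example 2.** If $D$ has no triangles, then it has an obstruction exactly when some vertex has a child and at least two parents. Existence therefore fails for a grid of size at least $2\times3$ whose arrows point right and down. It also fails for two time series of length at least three in which each variable has both variables of the previous time as its parents.

Earlier existence results for structured families assume strong log-concavity. The next theorem shows that this assumption does not suffice for general DAGs.

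**Theorem 13.** *Let $D$ have vertices $Z,A_1,A_2,B,C$ and arrows $Z\to B$, $A_1\to B$, $A_2\to B$ and $B\to C$. Let*

$$p=p_1(z,b)\,p_2(a_1,a_2,c),\qquad p_2\propto\exp\Big(-\tfrac12\big(a_1^2+a_2^2+(c-3a_1-3a_2)^2\big)\Big),$$

*where $p_1$ is the standard bivariate normal density with correlation $1/2$. This Gaussian target has no optimal approximation in $\mathcal Q_D$.*

**Proof.** Write $A=(A_1,A_2)$. For $q\in\mathcal Q_D$ put

$$\mathcal J(q)=\mathrm{KL}(q_{A,C}\|p_2)+I(B;A,C).$$

By the chain rule,

$$\mathrm{KL}(q\|p)=\mathcal J(q)+\mathrm{KL}(q_{Z,B}\|p_1)+I(Z;A,C\mid B).\tag{9}$$

We claim that $\mathrm{opt}(D,p)\le\mathcal J(q)$ for every $q\in\mathcal Q_D$. Let $F$ be the distribution function of $B$ under $q$. Then $F(B)$ is uniform and determines $B$ almost surely. Define $Q$ by giving $(A,U_B,C)$ the law of $(A,F(B),C)$ under $q$. Independently, give $(Z,B)$ the law $p_1$, and make the other auxiliary variables independent and uniform. Then $Q\in\mathcal Q_D^+$ and $\mathrm{KL}(Q\|p^+)=\mathcal J(q)$. The claim follows from Theorem 5.

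Take $Z,A_1,A_2$ standard normal, $B=3(A_1+A_2)+N_1$ and $C=B+N_2$, where $N_1,N_2$ are independent centred normal noises of variance $1/2$. Then $q_{A,C}=p_2$, $\mathrm{Var}(B)=37/2$ and $\mathrm{Var}(B\mid A,C)=1/4$. Hence

$$\mathrm{opt}(D,p)\le\tfrac12\log74.\tag{10}$$

Now suppose that $q$ is a minimizer. By the claim and (9), we have $q_{Z,B}=p_1$, and $Z$ is independent of $A$ given $B$. The graph also makes $Z$ independent of $A$. So for bounded $f$ and $g(B)=\mathbb E[f(A)\mid B]$,

$$\mathbb E[g(B)\mid Z]=\mathbb E[f(A)\mid Z]=\mathbb Ef(A).$$

Given $Z=z$, the variable $B$ has law $\mathcal N(z/2,3/4)$. Gaussian convolution is injective on bounded functions, so $g$ is constant. Thus $A$ is independent of $B$, and hence of $C$.

The variables $A_1,A_2,C$ are therefore independent. Their variances $s_i$ are finite by (1). The precision matrix $\Lambda$ of $p_2$ has diagonal $(10,10,1)$ and determinant $1$. Since the normal law maximizes entropy for a given variance,

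$$\mathrm{KL}(q\|p)\ge\mathrm{KL}(q_{A,C}\|p_2)\ge\tfrac12\sum_i(\Lambda_{ii}s_i-1-\log s_i)\ge\tfrac12\sum_i\log\Lambda_{ii}=\tfrac12\log100.$$

This contradicts (10). $\square$

Finally, we describe what happens to any procedure that approaches the optimal value when there is no minimizer.

**Theorem 14.** *Suppose that $\mathrm{opt}(D,p)$ is not attained, and let $q_n\in\mathcal Q_D$ be a minimizing sequence on $\mathbb R^d$. The sequence is tight, and none of its weak limit points lies in $\mathcal Q_D$. If the $q_n$ are positive and continuously differentiable, then $\mathbb E_{q_n}|\nabla\log q_n|\to\infty$.*

**Proof.** An infimum that is not attained is finite, so tightness follows from (1). A weak limit point in $\mathcal Q_D$ would be a minimizer, by lower semicontinuity.

Suppose that $\mathbb E_{q_n}|\nabla\log q_n|=\|\nabla q_n\|_1$ is bounded along a subsequence. By tightness and the Kolmogorov–Riesz theorem, a further subsequence converges in $L^1$. A density belongs to $\mathcal Q_D$ exactly when each variable is independent of the earlier ones given its parents. Convergence in total variation preserves conditional independence (Lauritzen, 2024). The limit would therefore lie in $\mathcal Q_D$, which is impossible. $\square$

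## 5 Conclusions

We have characterized the Bayesian network structures on which variational inference always has a solution: they are those whose compelled arrows are transitive. Every other structure has a smooth target for which no approximation is optimal, and for which approximations must become arbitrarily irregular as they approach the optimal value. For regular targets, one auxiliary variable per vertex supplies the missing solution on every graph and preserves that value.

Our results concern unrestricted conditional densities, and they do not address uniqueness or computation. The classification for log-concave targets alone also remains open. Essential transitivity is sufficient there, and Theorem 13 shows that some condition on the graph is needed. We do not know whether every obstruction admits a log-concave counterexample.

## References

Agakov, F., Barber, D. (2004). An auxiliary variational method. *ICONIP*.

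Ambrogioni, L., et al. (2021). Automatic structured variational inference. *AISTATS*.

Andersson, S. A., Madigan, D., Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25, 505–541.

Austin, T. (2008). On exchangeable random variables and the statistics of large graphs and hypergraphs. *Probability Surveys* 5.

Barber, D., Wiegerinck, W. (1999). Tractable variational structures for approximating graphical models. *NIPS* 11.

Barbie, M., Gupta, A. (2014). The topology of information on the space of probability measures over Polish spaces. *Journal of Mathematical Economics* 52.

Bouchard-Côté, A., Jordan, M. I. (2009). Optimization of structured mean field objectives. *UAI*.

Diaconis, P., Janson, S. (2008). Graph limits and exchangeable random graphs. *Rendiconti di Matematica* 28.

El-Hay, T., Friedman, N. (2001). Incorporating expressive graphical models in variational approximations: chain-graphs and hidden variables. *UAI*.

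Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Lacker, D., Mukherjee, S., Yeung, L. C. (2024). Mean field approximations via log-concavity. *International Mathematics Research Notices*.

Lauritzen, S. (1996). *Graphical Models*. Oxford University Press.

Lauritzen, S. (2024). Total variation convergence preserves conditional independence. *Statistics & Probability Letters*.

Saul, L., Jordan, M. I. (1995). Exploiting tractable substructures in intractable networks. *NIPS* 8.

Shah, R. D., Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Sheng, S., Wu, B., Zhu, B., Chewi, S., Pooladian, A.-A. (2025). Theory and computation for structured variational inference. arXiv:2511.09897.

Wainwright, M. J., Jordan, M. I. (2008). Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning* 1.

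Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

Webb, S., et al. (2018). Faithful inversion of generative models for effective amortized inference. *NeurIPS*.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.
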